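# The Price of Ignorance in Repeated Security Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how much of the minimax value of a repeated security game a defender must give up because she does not know the payoffs. Existing guarantees that hold for all payoffs lose order $\sqrt T$ in $T$ rounds. We show that, against an informed and adaptive attacker who strikes one of $n$ targets per round, the optimal worst-case loss is $\widetilde\Theta(n^{2/3}T^{1/3})$. Our strategy handles arbitrary scheduling constraints, needs no gap or uniqueness assumption, and sees only the attacks it catches. The rate becomes $\widetilde\Theta(n^{3/4}T^{1/4})$ if every attack is reported afterwards, and $\widetilde\Theta(\sqrt{nT})$ if the defender records only her semi-bandit rewards. We also determine, up to logarithmic factors, the trade-off between this loss and ordinary regret. Finally, we show that the $\sqrt T$ rate returns if the attacker has a second resource, or if he is the ignorant player.

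**Keywords:** Repeated Security Games; Minimax Value; Nash Regret

## 1. INTRODUCTION

In wildlife and fishery protection, a defender patrols the same targets for many rounds without knowing what they are worth. Xu, Tran-Thanh and Jennings [17] modelled this as a repeated security game with no prior knowledge. They split the defender's utility into a reward for catching attacks and a baseline that she cannot influence. After dropping the baseline, what remains is an adversarial semi-bandit problem, with regret of order $\sqrt T$ against the best fixed schedule.¹ From this they derived approximations of the minimax value and of algorithmic equilibria.

However, this does not tell us what the lack of knowledge costs. Ordinary regret is of order $\sqrt T$ even when the payoffs are known, because the attacks are unpredictable. In contrast, a defender who knows the payoffs secures the minimax value with no loss at all. It is therefore natural to ask how far below that value an ignorant defender must fall. We call the answer the *price of ignorance*.

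For general matrix games the price is of order $\sqrt T$, since a game with one column is a stochastic bandit. We show that security games with a single attack per round are strictly easier, whatever the scheduling constraints. The reason is that such a game has a *least* optimal coverage vector. The baseline payoffs, although uncontrollable, reveal upper bounds on this vector. We exploit them in a strategy called Follow the Regularised Leader with Optimistic Caps (**FRL-OC**). Our contributions are as follows:

- We prove that FRL-OC loses $\widetilde O(n^{1-\alpha}T^\alpha)$, uniformly over payoffs and scheduling constraints. Here $\alpha=1/3$ if patrols observe the payoffs of the attacks they catch, $\alpha=1/4$ if all attacks are reported, and $\alpha=1/2$ if only rewards are recorded.
- We prove that each exponent is optimal for every nontrivial schedule family, and that the dependence on $n$ is optimal in the worst case.
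- We determine the trade-off between this loss and ordinary regret. In particular, under patrol observations, no strategy with $O(\sqrt T)$ regret can beat the $\sqrt T$ loss.
- We show that the improvement fails for two attacker resources and for an ignorant attacker. We also obtain the optimal accuracy of algorithmic equilibria with an ignorant defender.

¹ We do not rely on the bound in [17]. Its proof applies $\|r_t\|_1\le m$ to an importance-weighted estimate of $r_t$, which need not satisfy it. The order $\sqrt T$ is available from [1].

### 1.1 Additional Related Work

Our work is related to three lines of research. The first studies semi-bandits [1] and sparse rewards [3, 4]. Sparsity improves the dependence on $n$, but the regret remains of order $\sqrt T$.

The second studies loss against the value of an unknown matrix game, known as *Nash regret*. O'Donoghue et al. [13] obtain $\widetilde O(\sqrt T)$ by solving an optimistic game. The closest work to ours is that of Maiti et al. [11]. They show that this method, and learners that use only reward vectors, can lose $\Omega(\sqrt T)$. They also obtain polylogarithmic bounds under full feedback and for $2\times2$ bandit games. Zhang [18] obtains polylogarithmic bounds for general matrix games with bandit feedback. These fast rates depend on the instance and use observations of the opponent's action. Ito et al. [8] give logarithmic bounds against the weaker pure-strategy maximin value. To our knowledge, no bound below $\sqrt T$ was known to hold uniformly over the payoffs of a security game.

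The third line studies the cost of protecting a *known* baseline strategy under bandit feedback [10, 12]. Our trade-off has the same product form as Lattimore's [10], but the strategy to be protected is unknown.

## 2. PROBLEM FORMULATION

We first describe the game and the available information, and then define the price of ignorance.

**The Game:** We follow [17]. There are $n\ge2$ targets and $T\ge n$ rounds. In round $t$ the defender plays a schedule $v_t\in\mathcal V\subseteq\{0,1\}^n$. Simultaneously, the attacker plays $a_t\in\{0,1\}^n$ with $\|a_t\|_1\le m$. **Except in Proposition 4, we take $m=1$.** A *catch* occurs at $i$ if $v_{t,i}=a_{t,i}=1$.

Every target belongs to some schedule. We assume that subsets of schedules are schedules. This loses no generality, since the defender can play a larger schedule and ignore the extra observations. Hence $P=\operatorname{conv}(\mathcal V)$ is closed under decreasing coordinates towards zero, and it contains $\mathbf 1/n$. We call $\mathcal V$ *nontrivial* if $\mathbf 1\notin\mathcal V$. We write $\mathcal V_k$ for the family of all sets of at most $k$ targets.

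An attack on $i$ gives the defender $U^c_{t,i}$ if $i$ is covered and $U^u_{t,i}$ otherwise, where $-\frac12\le U^u_{t,i}<U^c_{t,i}\le\frac12$. So that the game has a fixed value, we assume that this pair has a fixed distribution for each target. It is drawn afresh in each round, independently of the past and of the current moves.

**Information and Behaviour Assumptions:** The defender knows $\mathcal V$ and $T$, but not the distributions. The attacker may know the distributions, her strategy and the whole history $\mathcal F_{t-1}$. Given $\mathcal F_{t-1}$, the two moves are independent. We consider three increasingly informative kinds of feedback, and attach an exponent $\alpha$ to each.

| Feedback | The defender sees | $\alpha$ |
|---|---|---|
| Reward | $r_{t,i}=a_{t,i}(U^c_{t,i}-U^u_{t,i})$ at covered targets | $1/2$ |
| Patrol | each catch and its pair $(U^u_{t,i},U^c_{t,i})$ | $1/3$ |
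| Report | each attack and its pair, whether caught or not | $1/4$ |

Patrol feedback is our reading of the assumption in [17] that patrollers observe the utilities where they are sent. Reward feedback is the part of it that their algorithm uses.

**Utility Model and Problem Formulation:** Let
$$b_i=\mathbb E[U^u_{t,i}],\qquad w_i=\mathbb E[U^c_{t,i}-U^u_{t,i}],\qquad f_i(p)=b_i+w_ip .$$
A coverage vector $x\in P$ has expected utility $u(x,a)=\sum_i a_if_i(x_i)$. The value of the game is $u^*=\max_{x\in P}\min_a u(x,a)$. With $x_t=\mathbb E[v_t\mid\mathcal F_{t-1}]$, define the *shortfall* and the *regret against $x$* by
$$S_T=Tu^*-\mathbb E\sum_{t=1}^T u(v_t,a_t),\qquad R_T(x)=\mathbb E\sum_{t=1}^T\sum_i a_{t,i}w_i(x_i-x_{t,i}).$$
The ordinary regret is $R_T=\max_{x\in P}R_T(x)$, and $S_T\le R_T\le T$. The **price of ignorance** is
$$\Pi_T(\mathcal V)=\inf_{\text{defender strategies}}\ \ \sup_{\text{payoff distributions, attackers}}S_T .$$

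## 3. A LOW-SHORTFALL DEFENCE STRATEGY

FRL-OC combines three known ideas: solving an optimistic game [13], treating a reference strategy as an extra expert (as in [5]), and the log-barrier regulariser [6, 16]. The new ingredient is a second barrier, placed at a learned upper bound on the coverage that each target needs.

**The guide and the caps:** Let $L=\ln(2nT)$. Let $N_{t,i}$ count the pairs seen at $i$ before round $t$; under reward feedback it is always zero. Let $\widehat f_{t,i}(p)=\widehat b_{t,i}+\widehat w_{t,i}p$ be the empirical version of $f_i$, or the zero function if $N_{t,i}=0$. Put $\rho_{t,i}=\sqrt{L/\max\{1,N_{t,i}\}}$. Starting from $c_0=\mathbf 1$, compute
$$\bar x_t\in\arg\max_{x\in P}\min_i\{\widehat f_{t,i}(x_i)+\rho_{t,i}\},\tag{1}$$
$$c_{t,i}=\min\Big\{c_{t-1,i},\ \bar x_{t,i}+\frac{2\rho_{t,i}}{\widehat w_{t,i}}\Big\},\qquad g_{t,i}=\min\{\bar x_{t,i},c_{t,i}\},\tag{2}$$
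where division by zero gives $+\infty$. We call $c_t$ the *caps* and $g_t\in P$ the *guide*.

**The regularised leader:** A decision is a triple $\theta=(y,z,q)$. Here $y\in\mathbb R^n$ is capped coverage, $z\in\mathbb R^n$ is uncapped coverage, and $q$ is the weight of the guide. Its $3n+1$ *slacks* at round $t$ are the affine functions
$$q,\qquad y_i,\qquad z_i,\qquad (1-q)c_{t,i}-y_i\qquad(i\in[n]).$$
Let $\Theta_t$ be the compact convex set on which all slacks are nonnegative and $y+z\in(1-q)P$. Let $\psi_t$ be minus the sum of the logarithms of the slacks.

> **Algorithm 1: FRL-OC.** Parameter: $\eta\in(0,\frac12]$.
>
> For $t=1,\dots,T$:
> 1. Compute $c_t$ and $g_t$ from (1) and (2).
> 2. Let $\theta_t=(y_t,z_t,q_t)$ maximise $\eta\sum_{s<t}h_s-\psi_t$ over $\Theta_t$.
> 3. Play a random schedule $v_t$ with mean $x_t=y_t+z_t+q_tg_t\in P$.
> 4. Set $\widehat r_{t,i}=v_{t,i}r_{t,i}/x_{t,i}$ and $h_t(\theta)=\widehat r_t\cdot\big(y+(1-2\eta)z+qg_t\big)$.

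The discount $1-2\eta$ pays for the variance caused by uncapped coverage.

Each round needs a linear program, a concave maximisation and a decomposition of $x_t$ into schedules. Given the best-response oracle assumed in [17], each can be done to any prescribed accuracy in polynomial time [7]. Our analysis treats these steps as exact.

## 4. PERFORMANCE ANALYSIS

Our main result is the following guarantee. The results of this section are proved in Sections 6 and 7.

**THEOREM 1.** *For every schedule family, all payoff distributions and every attacker, FRL-OC satisfies*
$$S_T\le\frac{16nL}{\eta}+24\eta\,(nL)^{1-2\alpha}T^{2\alpha}+3,\qquad R_T\le\frac{16nL}{\eta}+4\eta T+3 .$$
*In particular, $\eta=\min\{\frac12,(nL/T)^\alpha\}$ gives*
$$\Pi_T(\mathcal V)\le 40\,(nL)^{1-\alpha}T^\alpha+3 .$$

The bound contains no parameter of the payoffs. The gains $w_i$ may be arbitrarily small, and the equilibrium need not be unique. None of the three exponents can be improved.

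**THEOREM 2.** *Under each kind of feedback:*

*(a) Every nontrivial family has $\Pi_T(\mathcal V)\ge10^{-6}(T/n)^\alpha$.*

*(b) For $k=\lfloor n/2\rfloor$, we have $\Pi_T(\mathcal V_k)\ge10^{-7}n^{1-\alpha}T^\alpha$.*

*Under patrol feedback, the bound in (b) holds for every $1\le k\le n/2$ once $T\ge n^4/k^3$.*

To see where $1/3$ comes from, consider a target that needs coverage either $0$ or $\delta$. Patrolling it at rate $\delta$ yields about $\delta T$ catches, which determine its payoffs to within $(\delta T)^{-1/2}$. For $\delta\approx T^{-1/3}$, this is too coarse to separate the two cases. The attacker can then charge about $\delta$ per unit of misplaced coverage without being detected, for a total of $\delta^2T=T^{1/3}$.

We next ask whether low shortfall is compatible with low regret.

**THEOREM 3.** *Under patrol feedback, let $S$ and $R$ be the worst-case shortfall and regret of any defender strategy. Then $SR=\Omega(T/n)$ for every nontrivial family, and $SR=\Omega(nT)$ for $\mathcal V_{\lfloor n/2\rfloor}$. The implied constants are absolute.*

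For $(nL/T)^{1/2}\le\eta\le(nL/T)^{1/3}\le\frac12$, Theorem 1 gives $S=O(nL/\eta)$ and $R=O(\eta T)$. Thus, up to logarithms, FRL-OC traces the whole worst-case frontier, from $S=R=\sqrt{nT}$ to $(S,R)=(n^{2/3}T^{1/3},n^{1/3}T^{2/3})$.

Finally, the restriction to one attack per round is necessary.

**PROPOSITION 4.** *If $m\ge2$ and $1\le k<n$, then $\Pi_T(\mathcal V_k)\ge\sqrt{T/k}\,/1536$, even under report feedback.*

## 5. ZERO-SUM SECURITY GAMES

Suppose now that the attacker's utility is the negative of the defender's. Write $U_D(V,A)$ for her expected total utility under strategies $V$ and $A$ of the repeated game.

**Approximate Algorithmic Equilibrium:** Following [15, 17], call $(V,A)$ an *$\varepsilon$-equilibrium* if neither player gains more than $\varepsilon$ by changing strategy. Deviations may depend on the payoff distributions. The value of $\varepsilon$ in [17, Corollary 3] is linear in $T$, and standard no-regret arguments give order $\sqrt T$.

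Let $\varepsilon_T$ be the infimum of those $\varepsilon$ for which a single ignorant strategy $V$ is part of an $\varepsilon$-equilibrium for all payoff distributions. The attacker's strategy may depend on the distributions.

**COROLLARY 5.** *We have $\Pi_T/2\le\varepsilon_T\le\Pi_T$. Hence $\varepsilon_T=\widetilde\Theta(T^{1/3})$ under patrol feedback, for every fixed nontrivial family.*

PROOF. Let $V^*$ and $A^*$ repeat optimal mixed strategies of the one-shot game. If $V$ has worst-case shortfall $S$, then $U_D(V',A^*)\le Tu^*\le U_D(V,A')+S$ for all $V'$ and $A'$. So $(V,A^*)$ is an $S$-equilibrium. Conversely, if $(V,A)$ is an $\varepsilon$-equilibrium, then $U_D(V,A')\ge U_D(V^*,A)-2\varepsilon\ge Tu^*-2\varepsilon$ for every $A'$. □

**An Ignorant Attacker:** The two players pay different prices for ignorance. The following is proved in Section 7.

**PROPOSITION 6.** *Let $n=2$ and $\mathcal V=\mathcal V_1$. Let $A$ be an attacker strategy that sees all past moves and payoffs, but does not know the distributions. Then $U_D(V,A)\ge Tu^*+\sqrt T/256$ for some distributions and some $V$.*

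## 6. PROOF OF THEOREM 1

We first identify the least optimal coverage vector, using the equalisation familiar from [9]. Put
$$\lambda=\max_{x\in P}\min_if_i(x_i),\qquad x_i^*=\max\{0,(\lambda-b_i)/w_i\}.$$
Every maximiser dominates $x^*$, so $x^*\in P$. Also $f_i(x_i^*)\ge\lambda$, with equality when $x_i^*>0$. Since the attacker may abstain, $u^*=\min\{0,\lambda\}$, and $x^*$ guarantees this value. Hence $S_T\le R_T(x^*)$.

Call round $t$ *accurate* if $|\widehat f_{t,i}(p)-f_i(p)|\le\rho_{t,i}$ for all $i$ and all $p\in[0,1]$. This inequality is automatic when $N_{t,i}=0$. Let $\tau$ be the largest $t\le T$ such that rounds $1,\dots,t$ are all accurate. The event $\{t\le\tau\}$ belongs to $\mathcal F_{t-1}$.

**LEMMA 7.** *We have $\mathbb P(\tau<T)\le1/T$. For $t\le\tau$ and every $i$,*
$$x_i^*\le c_{t,i}\qquad\text{and}\qquad w_i(c_{t,i}-g_{t,i})\le4\rho_{t,i}.$$

PROOF. Whether a pair is seen depends only on the moves, so the successive pairs seen at a target are i.i.d. Apply Hoeffding's inequality to both coordinates, all targets and all sample sizes. The total failure probability is at most $4nTe^{-2L}\le1/T$. This covers $p\in\{0,1\}$, and other values of $p$ follow by convex combination.

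In an accurate round, comparing with $x^*$ in (1) gives $\widehat f_{t,i}(\bar x_{t,i})+\rho_{t,i}\ge\lambda$. If $x_i^*>0$, then also $\lambda=f_i(x_i^*)\ge\widehat f_{t,i}(x_i^*)-\rho_{t,i}$. Thus $\widehat w_{t,i}(x_i^*-\bar x_{t,i})\le2\rho_{t,i}$, and the first inequality follows from (2) by induction. It is trivial if $x_i^*=0$.

For the second, we may assume $g_{t,i}<c_{t,i}$, so that $g_{t,i}=\bar x_{t,i}$. Then accuracy and (2) give
$$f_i(c_{t,i})-f_i(g_{t,i})\le\widehat w_{t,i}(c_{t,i}-\bar x_{t,i})+2\rho_{t,i}\le4\rho_{t,i}.\qquad\square$$

The next lemma says that learning is cheap at a target whose coverage is near zero or near its cap. Define
$$d_{t,i}=\min\{x_{t,i},\ c_{t,i}-x_{t,i}+2z_{t,i}\}.$$

**LEMMA 8.** *On every sample path, for every $\theta\in\Theta_\tau$,*
$$\sum_{t\le\tau}\Big[\big(1-\tfrac1T\big)h_t(\theta)-h_t(\theta_t)\Big]\le\frac{8nL}{\eta}+\eta\sum_{t\le\tau}\widehat r_t\cdot d_t .$$

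PROOF. Since $\widehat w_{t,i}\le1$, all caps are at least $1/T$. Let $\theta^\circ$ have $q=\frac12$ and $y_i=z_i=1/(4nT)$. It lies in every $\Theta_t$, with all slacks at least $1/(4nT)$. Hence the objective in Step 2 is finite somewhere, and all slacks of $\theta_t$ are positive.

Let $F_t=\eta\sum_{s<t}h_s-\psi_t$. Take any $\theta'\in\Theta_t$ with positive slacks. Let $\kappa_j$ be its $j$th slack divided by that of $\theta_t$. The optimality condition $\nabla F_t(\theta_t)\cdot(\theta'-\theta_t)\le0$ gives
$$F_t(\theta')-F_t(\theta_t)\le\sum_j(\ln\kappa_j-\kappa_j+1).\tag{3}$$

The vector $\widehat r_t$ vanishes outside at most one coordinate $i$. The factor multiplying $\widehat r_{t,i}$ in $h_t$ can be written in terms of slacks in two ways:
$$y_i+(1-2\eta)z_i+qg_{t,i}\;=\;c_{t,i}-\big[(1-q)c_{t,i}-y_i\big]-q(c_{t,i}-g_{t,i})+(1-2\eta)z_i .$$
Evaluate the nonconstant terms at $\theta_t$. Their absolute values sum to at most $x_{t,i}$ on the left, and to at most $c_{t,i}-x_{t,i}+2z_{t,i}$ on the right. Choosing the better side, we obtain coefficients $\beta_j$ with
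$$h_t(\theta')-h_t(\theta_t)=\sum_j\beta_j(\kappa_j-1),\qquad\sum_j|\beta_j|\le\widehat r_t\cdot d_t\le\widehat r_t\cdot x_t\le1.\tag{4}$$

For $|\beta|\le\frac12$ and $\kappa>0$,
$$\ln\kappa-(1-\beta)(\kappa-1)\le-\ln(1-\beta)-\beta\le\beta^2 .$$
Apply this with $\beta=\eta\beta_j$, and note that $\sum_j\beta_j^2\le\widehat r_t\cdot d_t$. Then (3) and (4) yield
$$\max_{\Theta_t}(F_t+\eta h_t)\le\max_{\Theta_t}F_t+\eta h_t(\theta_t)+\eta^2\,\widehat r_t\cdot d_t.\tag{5}$$

The caps never increase, so $\Theta_{t+1}\subseteq\Theta_t$ and $F_{t+1}\le F_t+\eta h_t$ on $\Theta_{t+1}$. Also $F_1\le0$, because slacks are at most one. Summing (5), every $\theta'\in\Theta_\tau$ satisfies
$$\eta\sum_{t\le\tau}h_t(\theta')-\psi_\tau(\theta')\le\sum_{t\le\tau}\big[\eta h_t(\theta_t)+\eta^2\,\widehat r_t\cdot d_t\big].$$
Take $\theta'=(1-\frac1T)\theta+\frac1T\theta^\circ$. Then $\psi_\tau(\theta')\le(3n+1)\ln(4nT^2)\le8nL$. Since $h_t(\theta^\circ)\ge0$, the lemma follows. □

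For a bounded sequence of $\mathcal F_{t-1}$-measurable vectors $\xi_t$, write
$$\langle\xi_t\rangle=\mathbb E\sum_{t\le\tau}\widehat r_t\cdot\xi_t=\mathbb E\sum_{t\le\tau}\sum_i a_{t,i}w_i\xi_{t,i}.$$
The equality holds because $v_t$, $a_t$ and the payoffs are independent given $\mathcal F_{t-1}$. Define $e_{t,i}=\min\{2x_{t,i},\ c_{t,i}-g_{t,i}\}$.

**LEMMA 9.** *We have $\langle e_t\rangle\le\min\{T,\ 12(nL)^{1-2\alpha}T^{2\alpha}\}$.*

PROOF. Since $e_{t,i}\le1$, we have $\langle e_t\rangle\le T$. This also settles reward feedback. For the other cases, Lemma 7 gives $w_ie_{t,i}\le\min\{2x_{t,i},4\rho_{t,i}\}$ when $t\le\tau$.

Under report feedback, every attack gives a sample. If target $i$ is attacked $A_i$ times, its radii at those attacks sum to at most $3\sqrt{LA_i}$. As $\sum_iA_i\le T$, Cauchy–Schwarz gives $\langle e_t\rangle\le12\sqrt{nLT}$.

Under patrol feedback, fix an integer $M\ge1$. The quantity $\mathbb E\sum_ta_{t,i}x_{t,i}\mathbb I(N_{t,i}<M)$ is the expected number of catches at $i$ made while $N_{t,i}<M$, so it is at most $M$. In all other rounds $\rho_{t,i}\le\sqrt{L/M}$. Hence
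$$\langle e_t\rangle\le2nM+4T\sqrt{L/M}.$$
For $M=\lceil L^{1/3}(T/n)^{2/3}\rceil$, this is at most $8(nL)^{1/3}T^{2/3}$. □

We can now prove the theorem. The key step is to bound the cost of learning by the regret against the guide:
$$d_{t,i}\le(g_{t,i}-x_{t,i})+2z_{t,i}+e_{t,i}.\tag{6}$$
If $e_{t,i}=2x_{t,i}$, the right side is at least $x_{t,i}$. Otherwise it equals $c_{t,i}-x_{t,i}+2z_{t,i}$. This proves (6).

Let $\theta=(y,z,q)$ be a deterministic point that always lies in $\Theta_\tau$. Take expectations in Lemma 8, and use (6) together with $\mathbb E\sum_{t\le\tau}h_t(\theta)\le T$. Since $h_t(\theta_t)=\widehat r_t\cdot(x_t-2\eta z_t)$, the terms $2\eta\langle z_t\rangle$ cancel. We obtain
$$\big\langle y+(1-2\eta)z+qg_t-x_t\big\rangle\le\Gamma+\eta\langle g_t-x_t\rangle,\qquad\Gamma=\frac{8nL}\eta+1+\eta\langle e_t\rangle.\tag{7}$$

We apply (7) three times.

- The point $(0,0,1)$ gives $\langle g_t-x_t\rangle\le\Gamma/(1-\eta)\le2\Gamma$. So the right side of (7) is at most $2\Gamma$.
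- The point $(x^*,0,0)$ lies in $\Theta_\tau$ by Lemma 7. It gives $\langle x^*-x_t\rangle\le2\Gamma$.
- For any $x\in P$, the point $(0,x,0)$ gives $\langle x-x_t\rangle\le2\Gamma+2\eta T$.

The rounds after $\tau$ add at most $T\,\mathbb P(\tau<T)\le1$ to any regret. Thus $S_T\le2\Gamma+1$ and $R_T\le2\Gamma+2\eta T+1$, and Lemma 9 gives both bounds.

If $(nL/T)^\alpha\le\frac12$, the last claim follows by substitution. Otherwise $S_T\le T\le8(nL)^{1-\alpha}T^\alpha$. □

## 7. PROOFS OF THE LOWER BOUNDS

A defender can earn more than the value from an attacker who is out of equilibrium, and so offset earlier losses. Our attacker therefore withdraws each opportunity before she can identify it. Related devices appear in [2, 14].

**The games:** Let $C$ be a set of targets and $k_0\ge1$, such that a subset of $C$ is a schedule exactly when it has at most $k_0$ elements. Split $C$ into $k_0$ *core* targets and $J\ge1$ *blocks*. We require that either all blocks are pairs, or there is just one block and it is a single target. Put $H=T/|C|\ge1$, and fix parameters
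$$0<w\le\tfrac1{32},\qquad0<\gamma\le\tfrac1{12},\qquad\tfrac1H\le\delta\le\min\{1,k_0/J\},\qquad\delta_0\in\{0,\delta\}.$$

Each block has a hidden sign. In a pair, the sign says which target is *good*, and the other is *bad*. In a singleton, it says whether the target is good or bad. Let $G$ be the number of good targets.

Set $w_i=w$ on the core, $w_i=w(1+\gamma)$ on good targets, and $w_i=w(1-3\gamma)$ on bad ones. Let $x^\delta\in P$ equal $\delta$ on good targets, $1-\delta G/k_0$ on the core, and zero elsewhere. For $i\in C$, set
$$b_i=-w\delta_0G/k_0-w_ix_i^{\delta_0}\ \in[-\tfrac18,0].$$
Let $U^u\in\{-\frac14,\frac14\}$ have mean $b_i$. Independently, let the gain $U^c-U^u\in\{\frac w4,\frac14\}$ have mean $w_i$. Targets outside $C$ have the constant pair $(0,\frac12)$.

The vector $x^{\delta_0}$ earns the same nonpositive utility at every target of $C$, and zero otherwise. So $u^*$ is at least that utility. Against an attacker who always strikes in $C$, it follows that
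$$S_T\ge R_T(x^{\delta_0}).\tag{8}$$

On the core $b_i=-w$, and for pairs $G=J$. Hence flipping a sign changes the distributions only in its own block. To bound the change, we use the Bernoulli inequality $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$.

- The larger gain has probability $(4w_i-w)/(1-w)$, and $3w\le4w_i\le\frac{13}{96}$. So one observed gain contributes divergence at most $(16w\gamma)^2/(2w\cdot\frac{83}{96})\le150w\gamma^2$.
- The larger baseline has probability $\frac12+2b_i\in[\frac14,\frac12]$, and $b_i$ changes by at most $\frac{25}{12}w\delta_0$. So one observed baseline contributes at most $150w^2\delta_0^2$.

**The attacker:** A block is *open* until $M=\lceil\delta H\rceil\le2\delta H$ catches have occurred in it, and is *closed* afterwards. Give weight $\mu_{t,i}=1$ to core targets and to targets of open blocks. Give weight $\mu_{t,i}=w/w_i$ to targets of closed blocks. The attacker strikes $i\in C$ with probability $\mu_{t,i}/Z_t$, where $Z_t=\sum_{i\in C}\mu_{t,i}$. A closed pair has total weight between $2$ and $4$, so $|C|\le Z_t\le2|C|$ whenever some block is open.

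Define
$$D=\begin{cases}\delta H\,w\gamma^2&\text{under reward feedback,}\\ \delta H\,(w\gamma^2+w^2\delta_0^2)&\text{under patrol feedback,}\\ H\,(w\gamma^2+w^2\delta_0^2)&\text{under report feedback.}\end{cases}$$

**LEMMA 10.** *If $D\le10^{-6}$, then for every defender strategy some choice of signs gives $R_T(x^\delta)\ge Jw\gamma\delta H/8$.*

PROOF. We have $\sum_{i\in C}x_{t,i}\le k_0=\sum_{i\in C}x_i^\delta$. So the conditional regret of round $t$ satisfies
$$\frac1{Z_t}\sum_{i\in C}\mu_{t,i}w_i(x^\delta_i-x_{t,i})\ \ge\ \frac1{Z_t}\sum_{i\in C}(\mu_{t,i}w_i-w)(x^\delta_i-x_{t,i}).$$
Only open blocks contribute on the right. A good target contributes $w\gamma(\delta-x_{t,i})/Z_t$, and a bad one contributes $3w\gamma x_{t,i}/Z_t$. For such targets, $x_{t,i}/Z_t$ is the conditional probability of a catch.

For a block $B$, let $\Lambda_B\le H$ be the sum of $1/Z_t$ over the rounds in which $B$ is open. Let $K_i$ count the catches at $i\in B$ in those rounds. For each value $\sigma\in\{+,-\}$ of its sign, put
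$$Y_B^\sigma=\sum_{i\in B\text{ good under }\sigma}(\delta\Lambda_B-K_i)\ +\ 3\sum_{i\in B\text{ bad under }\sigma}K_i .$$
With $\sigma_B$ denoting the true sign, we have shown
$$R_T(x^\delta)\ge w\gamma\sum_B\mathbb E\,Y_B^{\sigma_B}.\tag{9}$$

Each target of $B$ is good under exactly one sign. Therefore
$$Y_B^++Y_B^-=|B|\,\delta\Lambda_B+2\sum_{i\in B}K_i\ \ge\ \delta H/2.\tag{10}$$
Indeed, either $\sum_{i\in B}K_i=M\ge\delta H$, or $B$ never closes and $\Lambda_B\ge H/2$. Moreover, $Y_B^-$ lies in $[-M,\delta H+3M]$, an interval of length at most $9\delta H$.

Fix the other signs. Consider the record of both players' moves and the defender's feedback, stopped when $B$ closes or the game ends. Both $Y_B^+$ and $Y_B^-$ are functions of this record. While $B$ is open, the conditional law of the moves given the record does not depend on $\sigma_B$. So only the payoffs observed in $B$ contribute to the divergence between the two laws of the record.

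There are at most $M\le2\delta H$ such observations under reward or patrol feedback. Under report feedback, their expected number is $|B|\,\mathbb E\Lambda_B\le2H$. By the chain rule, the divergence is at most $300D$. By Pinsker's inequality, the total variation distance is at most $1/36$. Together with (10),
$$\mathbb E_+Y_B^++\mathbb E_-Y_B^-\ge\frac{\delta H}2-\frac{9\delta H}{36}=\frac{\delta H}4 .$$
Averaging (9) over uniformly random signs completes the proof. □

**Proof of Theorem 2.** Take $\delta_0=\delta$ and $\gamma=H^{-\alpha}/12$, with the following remaining parameters.

| Feedback | $w$ | $\delta$ |
|---|---|---|
| Reward | $10^{-4}$ | $1$ |
| Patrol | $10^{-4}$ | $H^{-1/3}$ |
| Report | $10^{-4}H^{-1/2}$ | $1$ |

In each case $D\le10^{-4}/144+10^{-8}<10^{-6}$. Provided that $J\delta\le k_0$, Lemma 10 and (8) give
$$\Pi_T\ge10^{-6}JH^\alpha\ge10^{-6}J(T/n)^\alpha.\tag{11}$$

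For (a), let $C$ be a minimal set that is not a schedule. Then $|C|\ge2$, and we take $k_0=|C|-1$ with one singleton block. This also proves the remaining claims when $n=2$.

For $n\ge3$ and $\mathcal V_k$ with $k\le n/2$, take $k_0=k$ and $J=\lfloor(n-k)/2\rfloor\ge n/6$ pairs. If $k=\lfloor n/2\rfloor$, then $J\le k$. Under patrol feedback with $T\ge n^4/k^3$, we have $\delta\le k/n$. In both cases $J\delta\le k_0$, so (11) applies. □

The exponent $1/3$ survives if patrollers also see the pairs at covered targets that are not attacked. In that model, the expected number of observations in an open block is at most $2|C|M$. Dividing $w$ by $2n$ then restores the divergence bound.

**Proof of Theorem 3.** Use the sets $C$ from parts (a) and (b) above. Both have $J\le k_0$, so $x^1\in P$. Let $Q=10^{-6}J\sqrt H$. It suffices to show that $SR\ge Q^2/4$, since $J^2H$ is at least $T/n$ in the first case and $nT/36$ in the second.

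If $S\ge Q/2$, this follows from $R\ge S$. Otherwise put $\delta=4S^2/Q^2<1$. By (11), $S\ge10^{-6}J$, so $\delta\ge1/H$. Apply Lemma 10 with $\delta_0=0$, $w=10^{-4}$ and $\gamma=(\delta H)^{-1/2}/12$. For some signs,
$$R_T(x^\delta)\ge Q\sqrt\delta=2S.$$
On the other hand, $x^\delta=(1-\delta)x^0+\delta x^1$, and $R_T(x^0)\le S$ by (8). Hence $R_T(x^\delta)\le S+\delta R$. It follows that $R\ge S/\delta=Q^2/(4S)$. □

**Proof of Proposition 4.** Let $m'=\min\{m-1,k\}$, $w=m'/(32k)$ and $\gamma=\frac1{12}\sqrt{k/(m'T)}$. Give targets $1,\dots,k$ the constant pair $(-\frac1{32},0)$. Give target $n$ the baseline $U^u=-\frac12$, and the gain distribution of either a good or a bad target above. All other targets have the pair $(0,\frac12)$.

In each round, the attacker strikes target $n$ and a uniformly random $m'$-subset of $[k]$. The expected utility of $x$ is then a constant plus $w_nx_n+w\sum_{i\le k}x_i$. This attack is a best response to any $x$ that is constant on $[k]$, so the utility of any such $x$ is at most $u^*$.

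In the good case, compare with $x_n=1$ and $x_i=1-1/k$ on $[k]$. The shortfall of round $t$ is at least $w\gamma(1-x_{t,n})$. In the bad case, compare with $x_n=0$ and $x_i=1$ on $[k]$. The shortfall is at least $3w\gamma x_{t,n}$.

The divergence between the two cases is at most $150Tw\gamma^2<\frac12$, so their total variation distance is at most $\frac12$. The two shortfalls therefore sum to at least $w\gamma T/2$. One of them is at least $\sqrt{m'T/k}\,/1536$. □

**Proof of Proposition 6.** Let $\gamma=1/(32\sqrt T)$. At target 1, let $U^u\in\{-\frac12,0\}$ have mean $-\frac14\pm\gamma$, and let $U^c=U^u+\frac14$. Target 2 has the constant pair $(-\frac12,-\frac14)$. The value is $-\frac14$ under the sign $+$. Under the sign $-$ it is $-\frac14-\frac\gamma2$, attained at $x_1=2\gamma$.

Let the defender always cover target 2, and let $K$ count the attacks on target 1. Her surplus over $Tu^*$ is at least $\gamma\,\mathbb E_+K$ in the first game, and at least $\gamma(T/2-\mathbb E_-K)$ in the second. The divergence is at most $16T\gamma^2/(\frac14-4\gamma^2)\le\frac18$, so $|\mathbb E_+K-\mathbb E_-K|\le T/4$. The surpluses sum to at least $\gamma T/4$, and one of them is at least $\sqrt T/256$. □

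## 8. CONCLUSIONS

In this paper we determined, up to logarithmic factors, the worst-case cost of playing a repeated security game with no prior knowledge of the payoffs. Against one attack per round, the defender loses order $T^{1/2}$, $T^{1/3}$ or $T^{1/4}$ of the minimax value, according to whether she observes rewards, caught attacks or all attacks. One strategy attains all three rates under arbitrary scheduling constraints, and under patrol feedback it also attains the optimal trade-off with ordinary regret. The improvement comes from the baseline payoffs that the semi-bandit reduction discards. We leave open whether the factor $L^{1-\alpha}$ can be removed, and the exact dependence of the price on an individual schedule family.

## REFERENCES

[1] J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 39(1):31–45, 2014.

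[2] P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. In *COLT*, 2016.

[3] S. Bubeck, M. B. Cohen, and Y. Li. Sparsity, variance and curvature in multi-armed bandits. In *ALT*, 2018.

[4] L. Erez and T. Koren. From contextual combinatorial semi-bandits to bandit list classification: Improved sample complexity with sparse rewards. arXiv:2502.09257, 2025.

[5] E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 72:21–37, 2008.

[6] D. J. Foster, Z. Li, T. Lykouris, K. Sridharan, and É. Tardos. Learning in games: Robustness of fast convergence. In *NIPS*, 2016.

[7] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[8] S. Ito, H. Luo, A. Maiti, T. Tsuchiya, and Y. Wu. Adversarial learning in games with bandit feedback: Logarithmic pure-strategy maximin regret. arXiv:2602.06348, 2026.

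[9] C. Kiekintveld, M. Jain, J. Tsai, J. Pita, F. Ordóñez, and M. Tambe. Computing optimal randomized resource allocations for massive security games. In *AAMAS*, 2009.

[10] T. Lattimore. The Pareto regret frontier for bandits. In *NIPS*, 2015.

[11] A. Maiti, K. Jamieson, and L. J. Ratliff. On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback. arXiv:2306.13233.

[12] A. Müller, J. Schneider, S. Skoulakis, L. Viano, and V. Cevher. Best of both worlds: Regret minimization versus minimax play. In *ICML*, 2025.

[13] B. O'Donoghue, T. Lattimore, and I. Osband. Matrix games with bandit feedback. In *UAI*, 2021.

[14] J. Qian and C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.

[15] M. Tennenholtz. Program equilibrium. *Games and Economic Behavior*, 49(2):363–373, 2004.

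[16] C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. In *COLT*, 2018.

[17] H. Xu, L. Tran-Thanh, and N. R. Jennings. Playing repeated security games with no prior knowledge. In *AAMAS*, 2016.

[18] Y. Zhang. Polylogarithmic Nash regret in matrix games with bandit feedback. arXiv:2609.34812, 2026.
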